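# Virtual Private Network and Single-Sink Buy-at-Bulk via Flow Rounding: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grandoni, Rothvoß and Sanità reduced the asymmetric virtual private network problem with concave costs to single-sink buy-at-bulk, losing a factor 2. For undirected graphs they obtained expected approximation ratios of 40.82 (concave costs) and 2.80 (linear costs). We give shorter, self-contained proofs of these three results. The main simplification is a lemma that rounds a flow using the integrality of circulations. It reduces buy-at-bulk to rent-or-buy at a loss of a factor 6, without cable types, random aggregation or core detouring. For concave costs the short argument gives 40.68, and combining it with the linear case gives 33.6. The only approximation results we import concern Steiner trees.

*Key words:* approximation algorithms; virtual private network; buy-at-bulk; rent-or-buy.

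## 1. Introduction

In the hose model [5, 8], each node of an undirected network has one bound on the traffic it sends and another on the traffic it receives. The *virtual private network* problem (VPN) asks for a path between each ordered pair of nodes, and for edge capacities of minimum cost, that accommodate all traffic within the bounds. In VPN the price of capacity is linear. In *concave* VPN (cVPN) it is given by a non-decreasing concave function $\phi$ with $\phi(0)=0$.

Grandoni, Rothvoß and Sanità [11] approximate these problems through the *single-sink buy-at-bulk* problem (SSBB) and its special case *single-sink rent-or-buy* (SROB). We reprove their main results by a more direct route.

### 1.1 Our Results

Throughout, graphs are undirected, traffic bounds are integers written in binary, and $\phi$ is given by an evaluation oracle. Randomized algorithms run in expected polynomial time.

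**Main Theorem.**

- **(a)** *An (expected) $\rho$-approximation for SSBB yields an (expected) $2\rho$-approximation for cVPN that returns a tree.*
- **(b)** *There is an expected $40.68$-approximation for cVPN.*
- **(c)** *There is an expected $2.80$-approximation for VPN.*

Parts (a) and (c) are Theorems 3.1 and 4.3 of [11]. Part (b) is their Corollary 3.1, with 40.68 in place of 40.82.

**1.1.1 Concave Virtual Private Network.** For (a) we keep the reduction of [11, 17]. We bound its cost by exhibiting two traffic matrices, which removes the matching characterization of capacities and Kőnig's theorem. This is the smallest of our changes.

**1.1.2 Linear Virtual Private Network.** The proof of (c) in [11] imports two results of [7]: the Core Detouring Theorem, and an approximation scheme for SROB with few sources. We need neither. We draw a sample of fixed size and compute one expectation on a circle.

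**1.1.3 Single-Sink Buy-at-Bulk.** Most of the work behind (b) in [11] is a 20.41-approximation for SSBB. It discretizes $\phi$ into cables and selects cables at random. It then runs dependent rounds of collection, aggregation and redistribution, analyzed by a multi-core detouring theorem.

We instead solve a few unrelated SROB instances and join their solutions by deterministic rounding. This turns any $\rho$-approximation for SROB into a $6\rho$-approximation for SSBB. The elementary ratio 3.39 for SROB then gives 20.34, and hence (b). Using (c) as well gives 16.8 for SSBB and 33.6 for cVPN.

We do not treat the other results of [11]: the cable variants of SSBB, the $(2+\varepsilon)$ bound for quasi-balanced VPN, and NP-hardness.

### 1.2 Related Work

**1.2.1 Virtual Private Network.** The results of [11] first appeared in [10, 17]. The hub routing in Lemma 3.1 and the averaging over a random sender come from those papers. Algorithm 2 is a variant of the algorithms of Eisenbrand, Grandoni, Oriolo and Skutella [6], who also proved the bound of Lemma 4.1.

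**1.2.2 Buy-at-Bulk and Rent-or-Buy.** Guha, Meyerson and Munagala [12] gave the first constant ratio for SSBB, using geometrically spaced cables. Gupta, Kumar and Roughgarden [13] introduced the sampling approach, and Lemma 5.3 is their result.

Closest to our Section 5 is the work of Goel and Post [9], recently applied to facility location in [19]. They join SROB solutions by light approximate shortest-path trees and lose a factor of about 16.95. Their tree is good for all concave functions at once, which ours need not be, but their ratio of 47.45 does not yield (b).

Charging a concave cost to a sum of rent-or-buy costs appears in [14, Lemma 2.5], and similar sums occur in [11]. Our sequence of scales is a standard device of interpolation theory; see [2]. Lemma 5.1 is related to aggregation along a Steiner tree [13, 15]. We have not seen its formulation through circulations, or the factor 6, elsewhere.

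**1.2.3 Core Detouring.** Arranging clients on a cycle and cancelling opposite flows are ideas of Eisenbrand, Grandoni, Rothvoß and Schäfer [7]. Lemma 4.2 is a short version of their computation for samples of fixed size.

### 1.3 Organization

Section 2 fixes notation. Sections 3, 4 and 5 prove (a), (c) and (b), respectively. The proof of (b) does not use Section 4.

## 2. Preliminaries

Let $G=(V,E)$ be connected, with weights $w:E\to\mathbb Q_{\ge0}$. We write $w(u,v)$ for distance, $w(u,H)$ for the distance to a set or subgraph $H$, and $w(T)$ for the weight of a subgraph $T$. A *cost function* is a non-decreasing concave $\phi:\mathbb R_{\ge 0}\to\mathbb R_{\ge 0}$ with $\phi(0)=0$. It is subadditive, and $\phi(x)/x$ is non-increasing.

> **cVPN.** We are given integers $b^+_v,b^-_v\ge0$ and a cost function $\phi$. A traffic matrix is *feasible* if every node $v$ sends at most $b_v^+$ and receives at most $b_v^-$. Find paths $P_{uv}$ and capacities $x_e$ that carry every feasible matrix, minimizing $\sum_e w(e)\phi(x_e)$. **VPN** is the case $\phi(x)=x$.

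We denote the optimum by $OPT$. For the analysis, place $b_v^+$ unit *senders* and $b_v^-$ unit *receivers* at each node $v$. Let $S$ and $R$ be the sets of these *terminals*, and put $k=|S|$ and $n=|R|$. By symmetry we assume $1\le k\le n$. A non-negative $S\times R$ matrix with row and column sums at most 1 is feasible traffic. Our algorithms treat all copies at a node together.

Fix an orientation of $G$. A *flow* is a vector $f\in\mathbb R^E$, and its *excess* at a node is outflow minus inflow. Put
$$\phi(f)=\sum_e w(e)\phi(|f_e|),\qquad \|f\|=\sum_e w(e)|f_e|.$$
Then $\phi(f+g)\le\phi(f)+\phi(g)$.

> **SSBB.** We are given a sink $z$, integer demands $d(v)\ge0$ and a cost function $\phi$. Find a flow $f$ that sends $d(v)$ units from each $v$ to $z$, minimizing $\phi(f)$. **SROB** is the case $\phi(x)=\min\{\sigma,\delta x\}$, where $\sigma\ge\delta>0$.

In a *tree solution* the support is a tree. The *load* $y_e$ of an edge $e$ is then the demand that $e$ separates from $z$. The following fact is standard [11, 16].

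**Lemma 2.1.** *Any SSBB solution can be turned, in polynomial time, into a tree solution of no greater cost.*

*Proof.* If the support contains a cycle, push $t$ units around it. The cost is concave in $t$ on the closed interval around $0$ on which no edge reverses direction. If this interval is bounded, one of its endpoints is no worse than $t=0$. Otherwise the cycle is directed, and the finite endpoint lowers the flow on all its edges. In both cases an edge leaves the support. Repeat. □

We use the following published results.

- A minimum-cost circulation problem with integer bounds, if feasible, has an integral optimum computable in polynomial time [18].
- Steiner tree has a 1.39-approximation [3], and is solvable in polynomial time for a bounded number of terminals [4].
- Geometric random variables can be sampled exactly in expected polynomial time [1].

## 3. Concave Virtual Private Network

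Let $\phi_k(x)=\phi(\min\{k,x\})$. This is again a cost function.

**Algorithm 1.**

1. For each $z\in V$, approximate SSBB with sink $z$, demands $b^++b^-$ and cost function $\phi_k$. Make the solution a tree by Lemma 2.1.
2. Take the cheapest of these trees. Route all traffic along it, with capacities $\min\{k,y_e\}$.

The total traffic is at most $k$. Traffic crossing $e$ starts or ends on the side of $e$ away from $z$, so it is also at most $y_e$. Hence the output is feasible, and its cost equals the SSBB cost of the tree.

**Lemma 3.1.** *Let $s$ be a uniformly random sender. Consider SSBB with sink $s$ and cost function $\phi_k$.*

1. *With one unit of demand per receiver, the expected optimum is at most $OPT$.*
2. *With one unit of demand per terminal, the expected optimum is at most $2\,OPT$.*

*Proof.* Fix an optimal solution $(P,x)$ and an edge $e$. Let $\chi_{sr}$ be the indicator of $e\in P_{sr}$, and put
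$$a_s=\sum_r\chi_{sr},\qquad p_s=\frac{a_s}{n},\qquad q_r=\frac1k\sum_s\chi_{sr}.$$
Consider the two non-negative matrices
$$\tau_{sr}=\frac{\chi_{sr}}{\max\{k,a_s\}},\qquad \tau'_{sr}=\frac{\chi_{sr}\,(2-p_s-q_r)}{n}.$$
The row and column sums of $\tau$ are at most 1. Those of $\tau'$ are at most $p_s(2-p_s)\le1$ and $\frac kn q_r(2-q_r)\le1$, respectively. So both matrices are feasible. All their traffic uses $e$, so each has total at most $x_e$. For independent uniform $s\in S$ and $r\in R$, this says
$$\mathbb E[\min\{k,a_s\}]\le x_e,\qquad k\,\mathbb E[\chi_{sr}(1-p_s)+(1-\chi_{sr})q_r]\le x_e. \tag{1}$$
In the second inequality we used that, given $r$, both $\chi_{sr}(1-q_r)$ and $(1-\chi_{sr})q_r$ have mean $q_r(1-q_r)$.

For claim 1, send each receiver $r'$ to $s$ along $P_{sr'}$. At most $a_s$ units cross $e$. By Jensen's inequality and (1), we have $\mathbb E[\phi_k(a_s)]\le\phi(x_e)$.

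For claim 2, also send each sender $s'$ along $P_{s'r}$ to $r$, and then along $P_{sr}$ to $s$. The resulting flow has $|f_e|\le a_s+kq_r+k\chi_{sr}$, and therefore
$$\min\{k,|f_e|\}\le\min\{k,a_s\}+k\big(\chi_{sr}(1-p_s)+(1-\chi_{sr})q_r\big).$$
This is clear if $\chi_{sr}=0$. If $\chi_{sr}=1$, the right side is at least $k$, because $kp_s\le\min\{k,a_s\}$. By Jensen's inequality and (1), $\mathbb E[\phi_k(|f_e|)]\le\phi(2x_e)\le2\phi(x_e)$.

In both cases, multiply by $w(e)$ and sum over $e$. □

By claim 2, one of the instances in Algorithm 1 has optimum at most $2\,OPT$. This proves part (a).

**Theorem 3.1.** *If Algorithm 1 uses an (expected) $\rho$-approximation for SSBB, it is an (expected) $2\rho$-approximation for cVPN. In particular, every cVPN instance has a tree solution of cost at most $2\,OPT$.*

## 4. Linear Virtual Private Network

In this section $\phi(x)=x$. Put $\alpha=0.575$ and $m=\lfloor\alpha n/k\rfloor$.

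**Algorithm 2.**

1. If $m=0$, let $H=\{v\}$, where $v$ minimizes the total distance to the terminals. Otherwise, draw $m$ receivers independently and uniformly, and let $H$ be the set of their nodes.
2. For each sender $s$, compute a Steiner tree $T_s$ on $H\cup\{s\}$. Take an optimal tree if $m<99$, and a 1.39-approximate tree otherwise.
3. Install, cumulatively, one unit of capacity on each $T_s$ and one unit on a shortest path from each receiver to $H$.

Traffic from $s$ to $r$ follows $T_s$ to the end of $r$'s path, and then that path, with any cycles removed. The solution is feasible and costs
$$\sum_{s\in S}w(T_s)+\sum_{r\in R}w(r,H).$$
Step 1 is efficient even when $m$ is exponential. The waiting time until a new node is drawn is geometric, and at most $|V|$ such times are needed.

### 4.1 The Nearly Balanced Case

**Lemma 4.1.** *If $m=0$, the cost is at most $(1+n/k)\,OPT\le2.74\,OPT$.*

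*Proof.* By Lemmas 3.1(2) and 2.1, there is a tree containing all terminals with $\sum_e w(e)\min\{k,y_e\}\le2\,OPT$. Take a centroid of this tree, that is, a node whose removal leaves at most $(n+k)/2$ terminals in each component. The number of terminals that $e$ separates from the centroid is at most
$$\min\Big\{y_e,\frac{n+k}2\Big\}\le\frac{n+k}{2k}\min\{k,y_e\}.$$
So the total distance from the terminals to the centroid is at most $(1+n/k)\,OPT$. Finally, $m=0$ means $n/k<1/\alpha<1.74$. □

### 4.2 The Unbalanced Case

**Lemma 4.2.** *Choose $m\ge1$ points independently and uniformly on a circle of length 1. Move every point of the circle, along the circle, to the nearest chosen point. Let $Z$ be the net measure that leaves a fixed arc $I$ of length $\theta$. Then*
$$\mathbb E|Z|\le\min\Big\{2\theta,\ \frac{c}{m+1}\Big\},$$
*where $c=1$ if $m<99$, and $c=0.81$ if $m\ge99$.*

*Proof.* Passing to the complementary arc, we may assume $\theta\le1/2$. From each endpoint of $I$, walk in the direction of $I$ until the first chosen point, and let $A$ be the sum of the two distances. Define $B$ likewise, walking in the opposite directions.

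Each gap between chosen points splits at its midpoint, so $Z=(A-B)/2$. Each of the four distances has mean $1/(m+1)$. Hence
$$\mathbb E|Z|=\frac2{m+1}-\int_0^\infty\Pr[A>x,\ B>x]\,dx. \tag{2}$$

Condition on the number of chosen points in $I$. The points inside and outside $I$ are then independent. If $I$ contains some, they cut it into exchangeable pieces, and $A$ is the sum of the first and the last piece. So $A$ is distributed as the sum of the first two. If $I$ contains none, then $A=B+2\theta$.

In either case, for $x<\theta$, the event $A>x$ has the same conditional probability as the event that a fixed subarc of $I$ of length $x$ contains at most one chosen point. The same holds for $B$ and the complement of $I$, for $x<1-\theta$.

Write $\pi_j(t)=\Pr[\mathrm{Bin}(m,t)=j]$, and let $X\sim\mathrm{Bin}(m+1,2\theta)$. We split the integral in (2) into three ranges.

- For $x<\theta$, the integrand is the probability that two disjoint arcs of length $x$ contain at most one point each. This is $\pi_0(2x)+\pi_1(2x)+\frac12\pi_2(2x)$. We integrate using the beta identity $(m+1)\int_0^\theta\pi_j(2x)\,dx=\frac12\Pr[X>j]$.
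- For $\theta<x<1-\theta$, the event says that $I$ is empty and $B>x$. Its probability is $(1-\theta-x)^m+mx(1-\theta-x)^{m-1}$. The integral over this range, times $m+1$, is
$$2(1-2\theta)^{m+1}+(m+1)\theta(1-2\theta)^m=2\Pr[X=0]+\tfrac12\Pr[X=1].$$
- For $x>1-\theta$, the integrand is zero.

Substituting into (2) gives
$$(m+1)\,\mathbb E|Z|=\Pr[X\ge1]-\tfrac14\Pr[X\ge3]. \tag{3}$$
The right side is at most 1, and at most $\mathbb E[X]=2\theta(m+1)$.

Now let $m\ge99$. The right side of (3) equals
$$\tfrac34+\tfrac14\big(\Pr[X=1]+\Pr[X=2]-3\Pr[X=0]\big),$$
which is $3/4$ if $\theta=1/2$. Otherwise put $\nu=2\theta(m+1)/(1-2\theta)$. Then $\Pr[X=1]=\nu\Pr[X=0]$ and $\Pr[X=2]\le\frac{\nu^2}2\Pr[X=0]$. Also $\Pr[X=0]=(1+\frac\nu{m+1})^{-(m+1)}\le(1+\frac\nu{100})^{-100}$. So (3) is at most
$$\frac34+\max_{\nu\ge0}\frac{\nu^2/2+\nu-3}{4(1+\nu/100)^{100}}<0.81.$$
Indeed, the maximum is attained where $49\nu^2-\nu=400$, that is at $\nu\approx2.867$, and its value is below $0.059$. □

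**Theorem 4.1.** *Algorithm 2 is an expected $2.80$-approximation for VPN.*

*Proof.* By Lemma 4.1 we may assume $m\ge1$. Fix a sender $s$. Let $F$ be an optimal tree for the instance of Lemma 3.1(1), with loads $y_e$. We show that
$$\mathbb E\Big[k\,w(T_s)+\sum_{r\in R}w(r,H)\Big]\le2.8\sum_{e\in F}w(e)\min\{k,y_e\}. \tag{4}$$
Averaging (4) over $s$ and applying Lemma 3.1(1) then proves the theorem.

Root $F$ at $s$. Give the receivers consecutive arcs of length $1/n$ on a circle, in depth-first order, and draw the sample by choosing $m$ uniform points. The receivers below an edge $e$ occupy an arc of length $y_e/n$. Let $Z_e$ be the variable of Lemma 4.2 for this arc.

The motion in that lemma distributes each receiver's unit among the nodes of $H$. Carrying out this transport in $F$ gives a flow $f$ with $|f_e|=n|Z_e|$. The function $w(\cdot,H)$ vanishes on $H$ and changes by at most $w(e)$ across $e$. Therefore $\sum_r w(r,H)\le\|f\|$.

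The smallest subtree of $F$ containing $H\cup\{s\}$ uses $e$ with probability at most $\min\{1,my_e/n\}$. Let $\rho$ be the Steiner ratio in Step 2, so that $(\rho,c)$ is $(1,1)$ or $(1.39,0.81)$. Since $m\le\alpha n/k<m+1$, the coefficient of $w(e)$ in our bound on the left side of (4) is at most
$$\rho k\min\Big\{1,\frac{my_e}n\Big\}+\min\Big\{2y_e,\frac{cn}{m+1}\Big\}\le\min\Big\{\Big(\rho+\frac c\alpha\Big)k,\ (\rho\alpha+2)\,y_e\Big\}.$$
For both pairs $(\rho,c)$, we have $\rho+c/\alpha<2.8$ and $\rho\alpha+2<2.8$. □

## 5. Single-Sink Buy-at-Bulk

The next lemma replaces the aggregation and redistribution steps of [11, 13]. It says that a flow can be sent in multiples of $Q$, provided we buy capacity $Q$ on a subgraph connecting its endpoints.

**Lemma 5.1 (Rounding).** *Let $C$ be a connected subgraph, $f$ a flow with zero excess outside $C$, and $Q>0$. In polynomial time one can find a flow $g$ with the same excesses as $f$ and*
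$$\phi(g)\le\phi(Q)\,w(C)+\frac{\phi(Q)}Q\,\|f\|.$$

*Proof.* Let $h$ be any flow in $C$ with the same excesses as $f$. Placing $-h$ on a parallel copy of $C$ makes $(f,-h)$ a circulation.

Consider all circulations $(f',-h')$ in which each coordinate lies between the corresponding coordinate of $(f,-h)$ rounded down and rounded up to a multiple of $Q$. No coordinate can change sign, so $\|f'\|$ is linear on this set. By integrality, it has a minimizer whose coordinates are all multiples of $Q$. This minimizer satisfies $\|f'\|\le\|f\|$.

Put $g=f'+(h-h')$. Since $f'$ and $h'$ have equal excesses, $g$ has the excesses of $f$. Each nonzero $|f'_e|$ is at least $Q$, so $\phi(f')\le\frac{\phi(Q)}Q\|f'\|$. The flow $h-h'$ lies in $C$ and carries at most $Q$ on each edge, so it costs at most $\phi(Q)w(C)$. □

Next we choose the values of $Q$. Let $D$ be the total demand. Replace $\phi$ by the piecewise linear function that agrees with it at $0,1,\dots,D$ and is constant afterwards. This changes the cost of no tree solution. We may assume $\phi(1)>0$, since otherwise all solutions are free.

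Start with $Q_0=1$. For finite $Q_i$, put $\sigma_i=\phi(Q_i)$ and $\delta_i=\sigma_i/Q_i$, and continue as follows.

- If $3\sigma_i\le\phi(D)$, let $Q_{i+1}$ be the least $Q$ with $\phi(Q)\ge3\sigma_i$ and $\phi(Q)/Q\le\delta_i/3$.
- Otherwise stop, setting $L=i+1$, $Q_L=\infty$, $\sigma_L=3\sigma_i$ and $\delta_L=0$.

Thus $\sigma_{i+1}\ge3\sigma_i$ and $\delta_{i+1}\le\delta_i/3$, and by continuity one of the two is an equality. Moreover $\phi\le\sigma_L$ everywhere. Since $\phi(D)\le D\phi(1)$, we have $L\le1+\log_3D$.

Each finite $Q_{i+1}$ is found by binary search over the linear pieces. It is a fractional linear function of $Q_i$, so encoding lengths stay polynomial.

**Lemma 5.2.** *For every $y\ge1$,*
$$\sum_{i=1}^L\min\{\sigma_{i-1}+\sigma_i,\ (\delta_{i-1}+\delta_i)y\}\le6\,\phi(y).$$

*Proof.* Fix $j\in\{0,\dots,L\}$. Use the first entry of the minimum for $i\le j$, and the second for $i>j$. The two geometric series bound the sum by $2(\sigma_j+\delta_jy)$. It remains to find $j$ with $\sigma_j+\delta_jy\le3\phi(y)$.

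Let $Q_i\le y<Q_{i+1}$. Write $Q,\sigma,\delta$ for the values at index $i$, and $Q',\sigma',\delta'$ for those at index $i+1$.

*Case $\sigma'=3\sigma$.* If $y\le2Q$, then $\sigma+\delta y\le3\sigma\le3\phi(y)$. If $y>2Q$, then concavity gives
$$\phi(y)\ge\sigma+2\sigma\,\frac{y-Q}{Q'-Q}\ge\sigma+\frac{\sigma y}{Q'}=\frac{\sigma'+\delta'y}3.$$
When $Q'=\infty$, this is just $\phi(y)\ge\sigma$.

*Case $\delta'=\delta/3$.* Here $Q'$ is finite. If $y\ge Q'/2$, then $\sigma'+\delta'y=\delta'(Q'+y)\le3\delta'y\le3\phi(y)$. Suppose $y<Q'/2$. The concave function $\phi(x)-\delta'x$ equals $2\sigma/3$ at $Q$ and $0$ at $Q'$, so it is at least $\sigma/3$ at $y$. That is, $\phi(y)\ge(\sigma+\delta y)/3$. □

A *core* is a tree $T$ containing $z$. Its *rent* is $\ell(T)=\sum_v d(v)\,w(v,T)$, and its *value* at prices $(\sigma,\delta)$ is $\sigma w(T)+\delta\ell(T)$.

A core gives an SROB solution costing at most its value: send all demand to $T$ along shortest paths, and then to $z$ within $T$. Conversely, in a tree solution the edges with $\delta y_e\ge\sigma$, together with $z$, form a core whose value is at most the cost of that solution. So approximating SROB is the same as finding a core of approximately minimum value.

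**Algorithm 3.**

1. For $i=1,\dots,L$, find a core $T_i$ by approximating SROB at prices $(\sigma_{i-1}+\sigma_i,\ \delta_{i-1}+\delta_i)$. Let $f_i$ send every demand to $T_i$ along a shortest path.
2. For $i=1,\dots,L-1$, apply Lemma 5.1 to the flow $f_{i+1}-f_i$, with $C=T_i\cup T_{i+1}$ and $Q=Q_i$. Call the result $g_i$.
3. Let $g_L$ carry the demand delivered by $f_L$ to $z$, within $T_L$.
4. Return $f_1+g_1+\dots+g_L$, made into a tree by Lemma 2.1.

**Theorem 5.1.** *If Algorithm 3 uses an (expected) $\rho$-approximation for SROB, it is an (expected) $6\rho$-approximation for SSBB.*

*Proof.* The graph $T_i\cup T_{i+1}$ is connected, because both trees contain $z$. The excesses of $f_{i+1}-f_i$ cancel outside it. So Step 2 is valid. The excesses of $f_1,g_1,\dots,g_L$ telescope, so the output is feasible.

We have $\|f_i\|\le\ell(T_i)$. Since $f_1$ is integral, $\phi(f_1)\le\delta_0\ell(T_1)$. Also $\phi(g_L)\le\sigma_Lw(T_L)$. For $1\le i<L$, Lemma 5.1 gives
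$$\phi(g_i)\le\sigma_i\big(w(T_i)+w(T_{i+1})\big)+\delta_i\big(\ell(T_i)+\ell(T_{i+1})\big).$$
By subadditivity, the output costs at most
$$\sum_{i=1}^L\Big((\sigma_{i-1}+\sigma_i)\,w(T_i)+(\delta_{i-1}+\delta_i)\,\ell(T_i)\Big),$$
which is the sum of the values of the cores.

Take an optimal SSBB tree, with loads $y_e$. It is feasible for each of the $L$ instances in Step 1. Hence the expected sum of the values is at most
$$\rho\sum_e w(e)\sum_{i=1}^L\min\{\sigma_{i-1}+\sigma_i,\ (\delta_{i-1}+\delta_i)y_e\}\le6\rho\sum_e w(e)\phi(y_e),$$
by Lemma 5.2. □

To keep the proof complete, we include the SROB algorithm of Gupta, Kumar and Roughgarden.

**Lemma 5.3 ([13]).** *A $\rho$-approximation for Steiner tree yields an expected $(\rho+2)$-approximation for SROB.*

*Proof.* Let $H$ contain $z$, and contain each other node $v$ independently with probability $p_v=\min\{1,\delta d(v)/\sigma\}$. Take as core a $\rho$-approximate Steiner tree $T$ on $H$.

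Fix an optimal tree solution, with loads $y_e$. Let $W$ be the weight of its smallest subtree containing $H$. By the union bound, $\sigma\,\mathbb E[W]\le\sum_e w(e)\min\{\sigma,\delta y_e\}$, which is the optimum. Also $\mathbb E[w(T)]\le\rho\,\mathbb E[W]$.

The node $z$ and the nodes with $p_v=1$ pay no rent. For any other $v$, the event $v\in H$ is independent of $H\setminus\{v\}$. Hence
$$\delta d(v)\,\mathbb E[w(v,T)]\le\sigma p_v\,\mathbb E[w(v,H\setminus\{v\})]=\sigma\,\mathbb E\big[\mathbf 1_{v\in H}\,w(v,H\setminus\{v\})\big].$$
Walking around the subtree visits $H$ in a cyclic order and has length $2W$. Charging each node of $H\setminus\{z\}$ to the walk to its successor gives $\sum_{v\in H\setminus\{z\}}w(v,H\setminus\{v\})\le2W$. So $\delta\,\mathbb E[\ell(T)]\le2\sigma\,\mathbb E[W]$, and the expected value of the core is at most $(\rho+2)\,\sigma\,\mathbb E[W]$. □

Lemma 5.3 with $\rho=1.39$, followed by Theorems 5.1 and 3.1, proves part (b).

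**Corollary 5.1.** *There are expected approximation algorithms with ratio $6\cdot3.39=20.34$ for SSBB and ratio $40.68$ for cVPN.*

**Corollary 5.2.** *These ratios can be lowered to $16.8$ and $33.6$.*

*Proof.* SROB is a special case of VPN. Scale the demands and $M=\sigma/\delta$ by a common factor so that $M$ is an integer. Put $b^-=d$ and $b_z^+=M$, with all other sending bounds zero. For any choice of paths, an edge used by demand $y$ needs capacity exactly $\min\{M,y\}$. Thus every VPN solution gives an SROB solution of no greater cost, up to a fixed scale factor, and by Lemma 2.1 the optima agree.

Theorem 4.1 therefore gives ratio 2.80 for SROB, as is also known from [3, 7]. Now apply Theorems 5.1 and 3.1. □
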